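\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The strength of dependence structures: binary matroids, a local lemma and sharp bounds for distance multivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The full dependence structure of a family of random vectors consists of its minimal dependent subfamilies, each labelled by its squared normalized distance multivariance. Without the labels every conceivable structure occurs. We ask which labels a given structure can carry. If all labels exceed $1/2$, then the structure is a binary matroid, that is, the structure of some parities of fair coins. The constant $1/2$ is optimal. For structures of bounded order without pairwise dependence, in which two subfamilies share at most one variable, the best possible smallest label is of exact order $1/\Delta$, where $\Delta$ is the maximal degree. The usual constructions yield only $1/\Delta^2$. The improvement rests on a new local lemma, which produces events with prescribed higher order dependence while every other required independence holds exactly.

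Moreover, we show that the largest squared normalized $m$-multivariance of $n$ random vectors which are $(m-1)$-independent is of order $n^{-\lfloor (m-1)/2\rfloor}$. The explicit bound is attained by a generalized colored tetrahedron, by Hadamard matrices and by the Golay codes. All upper bounds hold for arbitrary marginals, dimensions and distances.
\end{abstract}

\noindent\textit{Keywords:} distance multivariance, higher order dependence, dependence structure, $m$-independence, binary matroid, local lemma, orthogonal array.

\section{Introduction}

Random variables can be dependent although all their proper subfamilies are independent. B\"ottcher \cite[Section 6]{Boet2020} proposed to visualize this by the full dependence structure. It has one dependency node for each such minimal dependent subfamily, and the node can be labelled by a test statistic based on distance multivariance \cite{BKS2019}. The picture thus contains two kinds of information: where dependence occurs and how strong it is. It is natural to ask how the first restricts the second. \emph{Which labelled dependence structures exist?}

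Throughout, ``independent'' means jointly independent, and $m$-independent means that any $m$ of the variables are independent. A minimal dependent subfamily is called a circuit. Its label is the population value $\Ms^2$ of squared normalized multivariance, which turns out to lie in $(0,1]$.

Without labels the question is settled: any family of sets with at least two elements each, none containing another, is the family of circuits of some random vector, see \cite{Stoy1998,KovaSenk2012,BPS2022}. These results give no control of the size of the dependence, and to our knowledge the labelled question has not been considered. We obtain the following results.

\begin{itemize}
\item A \textbf{sharp threshold} (Section \ref{sec:matroid}): If all labels exceed $1/2$, then the circuits are those of a binary matroid, and the same structure can be realized with all labels equal to $1$. For labels equal to $1/2$ this fails.
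\item A \textbf{local lemma for higher order dependence} (Theorem \ref{thm:local}): Under a local condition, which does not involve the number of variables, there are events with prescribed probabilities, prescribed circuits and a prescribed amount of dependence on each circuit.
\item The \textbf{optimal strength of a structure} (Theorems \ref{thm:strength} and \ref{thm:labels}): Suppose that the circuits have between $3$ and $m$ elements and that any two share at most one variable. Then the best possible smallest label lies between $c_m/\Delta$ and $1/\Delta$, where $\Delta$ is the largest number of circuits through one variable. The attainable lower bounds for individual labels are characterized up to a logarithmic factor.
\item The \textbf{maximal $m$-multivariance} of $(m-1)$-independent random vectors (Section \ref{sec:mmulti}): We give a distribution-free bound, show that its order is optimal for every $m$ and characterize equality.
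\end{itemize}

Related results from information theory, statistical mechanics and the theory of orthogonal arrays are discussed in Section \ref{sec:compare}. Examples follow in Section \ref{sec:examples}, and the longer proofs are collected in Section \ref{sec:proofs}. For work with dependence structures the results answer two basic questions:
\begin{enumerate}
\item \textit{Do the known dependencies imply further ones?} They do if they are strong. Whenever the labels of two circuits add up to more than $1$, the variables which belong to exactly one of them are dependent.
\item \textit{How can one generate data with a given structure?} If the structure is a binary matroid, parities of fair coins are optimal. If its circuits have a common size $k\geq 3$ and share at most one variable, then suitably biased coins are optimal up to a factor depending only on $k$.
\end{enumerate}

\section{Distance multivariance and labelled dependence structures}\label{sec:defs}

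We use the setting of \cite[Section 2]{Boet2020}. For $i\in[n]:=\{1,\ldots,n\}$ let $X_i$ be a non-constant $\R^{d_i}$-valued random vector with characteristic function $f_i$. Let $\rho_i$ be a symmetric measure on $\R^{d_i}\setminus\{0\}$ with full support which integrates $1\wedge|t|^2$, and put $\psi_i(x):=\int (1-\cos(x\cdot t))\,\rho_i(dt)$. The standard choice is the Euclidean distance $\psi_i(x)=|x|$. With an independent copy $X_i'$ we assume
\[
a_i:=\E\,\psi_i(X_i-X_i')=\int (1-|f_i|^2)\,d\rho_i<\infty .
\]
For $S\subset[n]$ the squared \textbf{normalized multivariance} is
\begin{equation}\label{eq:w}
w(S):=\Ms^2(X_i,i\in S)=\frac{1}{\prod_{i\in S}a_i}\int\Big|\E\prod_{i\in S}\big(\ee^{\ii X_i\cdot t_i}-f_i(t_i)\big)\Big|^2\bigotimes_{i\in S}\rho_i(dt_i).
\end{equation}
We call $S$ independent if $(X_i)_{i\in S}$ is independent. A \textbf{circuit} is a minimal set $C$ which is not independent, and $w(C)$ is its \textbf{label}. Expanding the product shows that for a circuit
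\begin{equation}\label{eq:circuit}
\E\prod_{i\in C}\big(\ee^{\ii X_i\cdot t_i}-f_i(t_i)\big)=\E\prod_{i\in C}\ee^{\ii X_i\cdot t_i}-\prod_{i\in C}f_i(t_i).
\end{equation}
In particular labels are positive.

A \textbf{structure} is a non-empty family $\Hs$ of subsets of $[n]$, each with at least two elements and none contained in another. Its members are also called circuits. We say that $X=(X_1,\ldots,X_n)$ \textbf{realizes} $\Hs$ if $\Hs$ is the family of \emph{all} circuits of $X$. Thus every set which contains no member of $\Hs$, however large, has to be independent. The \textbf{strength} of $\Hs$ is
\[
\theta(\Hs):=\sup\ \min_{C\in\Hs}w(C),
\]
where the supremum runs over all realizations, all dimensions $d_i$ and all measures $\rho_i$.

The first step is a reduction to scalar variables. It is the Karhunen--Lo\`eve expansion, which is also used for multivariance in \cite{BersBoet2018}. The proof is given in Section \ref{sec:proof-features}.

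\begin{lemma}[Multivariance as an average of squared moments]\label{lem:features}
For each $i$ there are finitely or countably many weights $\lambda_{ik}>0$ with $\sum_k\lambda_{ik}=1$ and real, centered, orthonormal functions $\xi_{ik}$ of $X_i$, called \textbf{features}, with the following property. For $\kappa=(k_1,\ldots,k_n)$ put $\lambda_\kappa:=\prod_{i=1}^n\lambda_{ik_i}$ and $\xi^\kappa_S:=\prod_{i\in S}\xi_{ik_i}$. If $S$ is a union of two independent sets, then
\begin{equation}\label{eq:average}
w(S)=\sum_\kappa\lambda_\kappa\,(\E\,\xi_S^\kappa)^2 .
\end{equation}
Moreover, $X_i$ has only one feature if and only if it takes only two values.
\end{lemma}

Hence for $\{0,1\}$-valued variables with $\Prob(X_i=1)=p_i$ the labels do not depend on the distances:
\begin{equation}\label{eq:bernoulli}
w(C)=\frac{\big(\E\prod_{i\in C}(X_i-p_i)\big)^2}{\prod_{i\in C}p_i(1-p_i)}.
\end{equation}
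All our upper bounds come from the next inequality.

\begin{proposition}[Bessel inequality for multivariance]\label{prop:bessel}
Let $A$ be independent. Let $B_1,\ldots,B_s$ be distinct subsets of $[n]\setminus A$ such that $B_j\cup B_l$ is independent for all $j,l$. Then
\[
\sum_{j=1}^s w(A\cup B_j)\leq 1 .
\]
In particular every label is at most $1$.
\end{proposition}
\begin{proof}
Fix $\kappa$. The expectation of $\xi^\kappa_{B_j}\xi^\kappa_{B_l}$ factorizes, and for $j\neq l$ one factor is the mean of a feature. So the $\xi^\kappa_{B_j}$ are orthonormal. Since $\E(\xi_A^\kappa)^2=1$, Bessel's inequality gives $\sum_j(\E\,\xi^\kappa_{A\cup B_j})^2\leq1$. Now use \eqref{eq:average}. For a circuit $C\ni i$ take $A=\{i\}$ and $B_1=C\setminus\{i\}$.
\end{proof}

\section{Strong dependence structures are binary matroids}\label{sec:matroid}

Let $v_1,\ldots,v_n$ be non-zero vectors in $\F_2^s$ and let $U$ be uniform on $\F_2^s$. We call $X_i:=\langle v_i,U\rangle$, $i\in[n]$, \textbf{parity coins}. A subfamily is independent if and only if its vectors are linearly independent. The vectors of a circuit $C$ add up to zero. Thus $\prod_{i\in C}(-1)^{X_i}=1$, and $w(C)=1$ by \eqref{eq:bernoulli}. Most of the examples of higher order dependence in \cite[Section 9.1]{Boet2020} are of this type. The following theorem shows that strong dependence admits no other structures.

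\begin{theorem}[Threshold for the labels]\label{thm:matroid}
For a structure $\Hs$ the following are equivalent:
\begin{enumerate}[i)]
\item $\theta(\Hs)>1/2$,
\item the symmetric difference of any two distinct circuits contains a circuit,
\item $\Hs$ is the family of circuits of a binary matroid, i.e., it is realized by parity coins,
\item $\theta(\Hs)=1$.
\end{enumerate}
There is a structure with $\theta(\Hs)=1/2$, and for it the supremum is attained.
\end{theorem}
\begin{proof}
Assume i) and take a realization with all labels above $1/2$. Let $C\neq C'$ be circuits. Their intersection is a proper subset of $C$, hence independent. If also $C\triangle C'$ were independent, then Proposition \ref{prop:bessel} with $A=C\cap C'$, $B_1=C\setminus C'$ and $B_2=C'\setminus C$ would give $w(C)+w(C')\leq1$. This proves ii).

Assume ii). For $i\in C\cap C'$ we have $C\triangle C'\subset(C\cup C')\setminus\{i\}$. So $\Hs$ satisfies the circuit elimination axiom and defines a matroid without loops. A matroid is binary if and only if the symmetric difference of any two distinct circuits contains a circuit \cite[Theorem 9.1.2]{Oxle2011}. This gives iii). We have seen that iii) implies iv), and iv) implies i). For the last statement see Example \ref{ex:die}.
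\end{proof}

In a matroid all maximal independent sets have the same size. An approximate version of this remains true below the threshold.

\begin{corollary}[Maximal independent subfamilies]
Suppose that all labels exceed $1/(k+1)$, where $k\geq1$ is an integer. Then $|I|\leq k|J|$ for any two maximal independent sets $I$ and $J$. The factor $k$ is optimal.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:bessel} with $A=\{j\}$, adding an element $j$ to an independent set creates at most $k$ circuits. The rest is the exchange argument of \cite{KortHaus1978}. Start with $I$ and add the elements of $J\setminus I$ one at a time. After each step delete from every new circuit an element outside $J$. The final set is independent and contains $J$, so it equals $J$. Thus $|I\setminus J|\leq k|J\setminus I|$, which gives the claim.

For optimality take $k$ independent Bernoulli$(p)$ variables together with their maximum. The maximal independent sets have sizes $k$ and $1$, and by \eqref{eq:bernoulli} the labels tend to $1/k$ as $p\to0$.
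\end{proof}

\section{Realization of dependence structures}\label{sec:realize}

Let the \textbf{degree} $\Delta$ of $\Hs$ be the largest number of circuits containing one given element. Let the \textbf{codegree} $\Delta_2$ be the largest number of circuits containing two given elements. The structure is \textbf{linear} if $\Delta_2=1$.

There is a simple realization of any structure whose circuits have at most $m$ elements. Color the circuits greedily with $m\Delta$ colors such that intersecting circuits get different colors. Pick a color uniformly at random, put fair coins conditioned on even parity on each circuit of this color, and use independent fair coins elsewhere. All labels are $(m\Delta)^{-2}$. To do better we use rare events. Write $p_D:=\prod_{i\in D}p_i$.

\begin{theorem}[Local lemma for higher order dependence]\label{thm:local}
Let $\Hs$ be a structure whose circuits have at most $m$ elements, and put $\varepsilon:=8^{-m-1}$. Let $p_i\in(0,\frac12]$ for $i\in[n]$ and $q_C>0$ for $C\in\Hs$. Assume that
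\begin{equation}\label{eq:local}
\sum_{C\in\Hs:\ C\supset D}q_C\leq\varepsilon\,p_D\quad\text{ for every non-empty proper subset $D$ of a circuit.}
\end{equation}
Then $\Hs$ is realized by $\{0,1\}$-valued random variables with
\[
\Prob(X_i=1)=p_i\ \text{ for all }i\in[n]\qquad\text{and}\qquad \E\prod_{i\in C}(X_i-p_i)=q_C\ \text{ for all }C\in\Hs .
\]
\end{theorem}
\begin{proof}
We describe the idea here. The complete proof is in Section \ref{sec:proof-local}.

Start with independent variables and some auxiliary random marks. Together they determine a random family of disjoint circuits. The selection rule is designed such that the values on a selected circuit can be changed without changing the family or the probability of the outcome. Conditionally on everything else, the selected circuits therefore carry independent uniformly distributed patterns. Each uniform law is now replaced by another law with the same proper marginals. A set of variables which contains no circuit is not affected by this replacement.
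\end{proof}

\begin{proposition}[Realization by Bernoulli variables]\label{prop:uniform}
Let all circuits of $\Hs$ have $k$ elements. Let the degree and the codegree be at most $\Delta$ and $\Delta_2$, where $1\leq\Delta_2\leq\Delta$. Put $p:=\frac12(\Delta_2/\Delta)^{1/(k-2)}$ if $k\geq3$ and $p:=\frac12$ if $k=2$. Then $\Hs$ is realized by Bernoulli$(p)$ variables with
\[
w(C)\geq\frac{2^{-7k-4}}{\Delta_2\,\Delta}\quad\text{ for all }C\in\Hs.
\]
\end{proposition}
\begin{proof}
For $k\geq3$ use Theorem \ref{thm:local} with $m=k$ and $q_C=q:=\varepsilon p^{k-1}/\Delta_2$. For $2\leq|D|\leq k-1$ the sum in \eqref{eq:local} is at most $\Delta_2q\leq\varepsilon p^{|D|}$. For $|D|=1$ it is at most $\Delta q=2^{2-k}\varepsilon p$. By \eqref{eq:bernoulli} the labels are at least $q^2/p^k=\varepsilon^22^{2-k}/(\Delta_2\Delta)$.

The case $k=2$ follows from the theorem of Marcus, Spielman and Srivastava \cite[Section 5]{MSS2015}: the edges of a graph of maximal degree at most $\Delta$ can be given signs such that all eigenvalues of the signed adjacency matrix $\Sigma$ are at most $2\sqrt\Delta$. Let $G$ be centered Gaussian with covariance $I-\Sigma/(2\sqrt\Delta)$, and let $X_i$ be the indicator of $\{G_i>0\}$. Sets without an edge are independent. By Sheppard's formula each edge has the label $\big(\frac2\pi\arcsin\frac1{2\sqrt\Delta}\big)^2\geq\frac1{\pi^2\Delta}$.
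\end{proof}

Circuits of different sizes need different values of $p$. They can be combined as follows, see Section \ref{sec:proof-super} for the proof.

\begin{lemma}[Superposition]\label{lem:super}
Let a structure $\Hs$ be partitioned into $\Hs_1,\ldots,\Hs_L$. Let $X^{(1)},\ldots,X^{(L)}$ be independent, where $X^{(l)}$ realizes $\Hs_l$ by Bernoulli$(p_l)$ variables, $p_l\leq\frac12$, with labels $w_l$. Let $s_l>0$ with $\sum_ls_l\leq1$, and put $\gamma:=\prod_l(1-p_l)^2$. Then $X:=\sum_l(s_l/p_l)X^{(l)}$ realizes $\Hs$, and for the Euclidean distance
\[
w(C)\geq(\gamma s_l/2)^{|C|}\,w_l(C)\quad\text{ for }C\in\Hs_l .
\]
\end{lemma}

From now on $c_m$ denotes positive constants which depend only on $m$.

\begin{theorem}[Strength of a dependence structure]\label{thm:strength}
Let $\Hs$ be a structure with degree $\Delta$ and codegree $\Delta_2$ whose circuits have at least $3$ and at most $m$ elements. Then
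\begin{equation}\label{eq:strength}
\frac{c_m}{\Delta_2\,\Delta}\ \leq\ \theta(\Hs)\ \leq\ \frac{1+m^2\Delta_2(\Delta_2-1)}{\Delta}.
\end{equation}
In particular $c_m/\Delta\leq\theta(\Hs)\leq1/\Delta$ if $\Hs$ is linear. The lower bound is achieved by real random variables and the Euclidean distance, and it also holds if circuits with two elements are allowed.
\end{theorem}
\begin{proof}
For the lower bound partition $\Hs$ by the size of the circuits and realize each part by Proposition \ref{prop:uniform}. Then apply Lemma \ref{lem:super} with $s_l=1/m$, noting that $\gamma\geq4^{-m}$.

For the upper bound let $i$ lie in $\Delta$ circuits. Say that two of them, $C$ and $C'$, are in conflict if $(C\cup C')\setminus\{i\}$ contains a circuit $C''$. Since $|C''|\geq3$, one of the two, say $C$, contains two elements of $C''$. Given $C$ there are at most $\binom m2(\Delta_2-1)$ such $C''$. Given also $C''$, fix an element of $C''\setminus C$. This element and $i$ lie in $C'$, which leaves at most $\Delta_2$ choices for $C'$. Hence the graph of conflicts has average degree at most $m^2\Delta_2(\Delta_2-1)$. By Tur\'an's theorem there are at least $\Delta/(1+m^2\Delta_2(\Delta_2-1))$ circuits through $i$ with no conflict among them. By Proposition \ref{prop:bessel} with $A=\{i\}$ their labels add up to at most $1$.
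\end{proof}

For linear structures one can also treat labels of different sizes.

\begin{theorem}[Labels of linear structures]\label{thm:labels}
Let $\Hs$ be a linear structure whose circuits have at least $3$ and at most $m$ elements. For positive numbers $(u_C)_{C\in\Hs}$ consider the condition
\begin{equation}\label{eq:matching}
\sum_{C\ni i}u_C\leq1\quad\text{ for all }i\in[n].
\end{equation}
The labels of every realization satisfy \eqref{eq:matching}. Conversely, if \eqref{eq:matching} holds, then $\Hs$ has a real-valued realization whose labels for the Euclidean distance satisfy
\[
w(C)\geq c_m\,\frac{u_C}{(\log_2(2/u_C))^{2m}}\quad\text{ for all }C\in\Hs .
\]
\end{theorem}
\begin{proof}
For $\Delta_2=1$ there are no conflicts in the previous proof. This gives the first claim.

For the converse let $\Hs_{k,l}$ consist of the circuits with $|C|=k$ and $2^{-l}<u_C\leq2^{1-l}$, where $3\leq k\leq m$ and $l\geq1$. By \eqref{eq:matching} its degree is at most $2^l$. Proposition \ref{prop:uniform} realizes it with $p_{k,l}=2^{-1-l/(k-2)}$ and labels at least $2^{-7m-4-l}$. Apply Lemma \ref{lem:super} to the non-empty parts with $s_{k,l}=1/(2ml^2)$. Since $\sum_{k,l}p_{k,l}$ is bounded in terms of $m$, we have $\gamma\geq c_m$. So $w(C)\geq c_m2^{-l}l^{-2m}$ on $\Hs_{k,l}$, where $2^{-l}\geq u_C/2$ and $l\leq\log_2(2/u_C)$.
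\end{proof}

\begin{remark}\label{rem:open}
\begin{enumerate}
\item (Continuous marginals) Adding small independent Gaussian variables to the $X_i$ multiplies the integrand in \eqref{eq:w} by a positive factor which increases to $1$ as the variance decreases. Also the $a_i$ converge. So the lower bounds hold for random vectors with a smooth density, with slightly smaller constants.
\item (Samples) All statements concern population values. In Theorem \ref{thm:local} the law on a circuit is at total variation distance $2^{|C|-1}q_C$ from the product law. Thus a sample size of order at least $1/q_C$ is needed to detect this circuit from its own variables, which can be much more than $1/w(C)$.
\item (Open questions) We do not know whether the logarithm in Theorem \ref{thm:labels} is needed, or whether $\theta(\Hs)\geq c_m/\Delta$ holds without a bound on the codegree. See also Example \ref{ex:tripartite}.
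\end{enumerate}
\end{remark}

\section{Maximal $m$-multivariance}\label{sec:mmulti}

The test for $m$-independence of $(m-1)$-independent variables in \cite[Section 5]{Boet2020} is based on \textbf{normalized $m$-multivariance}. Its population version is
\[
\Ms_m^2:=\binom nm^{-1}\sum_{|S|=m}w(S).
\]
For $m=2$ it can equal $1$ for every $n$, as $n$ copies of one coin show. For $m\geq3$ it necessarily tends to zero as $n$ grows.

\begin{theorem}[Maximal $m$-multivariance]\label{thm:mmulti}
Let $3\leq m\leq n$ and write $m-1=2r+e$ with $e\in\{0,1\}$.
\begin{enumerate}[i)]
\item If $X_1,\ldots,X_n$ are $(m-1)$-independent, then
\begin{equation}\label{eq:mbound}
\Ms_m^2\leq\binom{n-m+r}{r}^{-1}.
\end{equation}
\item Such a vector $X$ takes at least $K:=2^e\sum_{j=0}^r\binom{n-e}{j}$ values. Equality holds in \eqref{eq:mbound} if and only if it takes exactly $K$ values. In this case every $X_i$ takes two values.
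\item There are $(m-1)$-independent fair coins with $\Ms_m^2\geq c_m\,n^{-r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $|A|=m-r$. The set $A$ is independent, and so is the union of any two sets of size $r$. By Proposition \ref{prop:bessel}
\begin{equation}\label{eq:mlocal}
\sum_{B\subset[n]\setminus A,\ |B|=r}w(A\cup B)\leq1 .
\end{equation}
The sum has $\binom{n-m+r}{r}$ terms, and every $m$-set arises from the same number of sets $A$. Averaging over $A$ gives i). It also shows that equality holds in \eqref{eq:mbound} if and only if it holds in \eqref{eq:mlocal} for all $A$. Parts ii) and iii) are proved in Section \ref{sec:proof-mmulti}.
\end{proof}

The loss of power of averaged statistics for large $n$ is called the statistical curse of dimension in \cite{Boet2020}. There it is illustrated by one dependent pair among many independent variables. By Theorem \ref{thm:mmulti}, for $m\geq3$ the population value is diluted for \emph{every} $(m-1)$-independent alternative.

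\section{Comparison to earlier results}\label{sec:compare}

\subsection{Existence of dependence structures}
The realization of prescribed patterns of independence is known as the Italian problem, see \cite{Stoy1998} and \cite{KovaSenk2012}. For discrete variables the distributions with prescribed independent sets are the sums of a product measure and a signed measure with vanishing marginals on these sets (Kirkup; see \cite[Lemma 7]{BPS2022}). Our proof uses the same alternating signed measures. The new point is that many large ones can be combined without losing positivity.

The closest quantitative results known to us concern point processes with prescribed low order correlations \cite{AmbaSuki1991,KLS2007}. They use cluster expansions, which are closely related to the Lov\'asz local lemma \cite{ScotSoka2005}, and a product ansatz. For triples, the ansatz \cite[(4.2)]{KLS2007} reads in our setting
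\[
\Prob(X_i=1\text{ for all }i\in S)=p^{|S|}(1+q/p^3)^{\#\{C\in\Hs:\ C\subset S\}} .
\]
Monotonicity in $S$ forces $p(1+q/p^3)^\Delta\leq1$. For $q>0$ and $p\leq\frac12$ this limits the labels to $O(\Delta^{-2})$, the order of the coloring construction. For linear structures Theorem \ref{thm:local} allows $q/p^3$ to be of order $\Delta$. Its proof uses neither a cluster expansion nor the Lov\'asz local lemma; the name refers to the form of \eqref{eq:local}.

\subsection{Matroids and extremal dependence}
Connections between extremal dependence and matroids are known in information theory. Ideal secret sharing schemes determine matroids \cite{BricDave1991}, and Mart\'i-Farr\'e and Padr\'o \cite{MartPadr2010} proved a gap theorem for them with threshold $2/3$. Abbe \cite{Abbe2010} showed that integer-valued mutual information functions of channels with uniform binary inputs correspond to binary matroids. Inequalities for $f$-information which are determined by the family of independent sets appear in \cite{WangGoha2025}. Theorem \ref{thm:matroid} is similar in spirit. It requires a bound for only one number per circuit, and it makes no assumption on the state spaces.

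\subsection{Orthogonal arrays and codes}
For fair coins $\binom nm\Ms_m^2$ is an entry of Delsarte's dual distance distribution \cite{Dels1973}, called the generalized wordlength pattern in the design of experiments \cite{XuWu2001}. For parity coins \eqref{eq:mlocal} is the familiar fact that two codewords of minimum weight $m$ share at most $\lfloor m/2\rfloor$ positions, and \eqref{eq:mbound} is the resulting Johnson bound \cite[Chapter 17]{MacWSloa1977}. The number $K$ and the orthogonality argument for it are due to Rao \cite{Rao1947}, and the coins in part iii) come from BCH codes. Theorem \ref{thm:mmulti} shows that the coding bound holds for all distributions and all distances, and that it is attained exactly when Rao's bound is.

\section{Examples}\label{sec:examples}

\begin{example}[A die with $n$ colors]\label{ex:die}
Let $n\geq3$ and $p=1/(n-1)$. A die has $n$ faces of one color each, each with probability $p-p^2$, and one face with all $n$ colors, with probability $p^2$. Let $X_i$ indicate that color $i$ appears. For $n=3$ this is the colored tetrahedron of \cite[Example 9.1]{Boet2020}. Pairwise independent families on such minimal spaces go back to Lancaster \cite{Lanc1965}.

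The $X_i$ are pairwise independent with mean $p$, and every triple satisfies $\E\prod(X_i-p)=p^2-p^3$. By \eqref{eq:bernoulli} every triple is a circuit with label $p/(1-p)=1/(n-2)$. So \eqref{eq:mbound} is attained for $m=3$ and every $n$, and the structure of all triples has strength exactly $1/(n-2)$. The case $n=4$ completes the proof of Theorem \ref{thm:matroid}.
\end{example}

\begin{example}[Hadamard matrices]
For $m=4$ the bound is $\Ms_4^2\leq1/(n-3)$, and $K=2n$. It is attained if and only if a Hadamard matrix of order $n$ exists.

Indeed, the uniform distribution on the rows of such a matrix and their negatives is $3$-independent and has $2n$ values. Conversely, assume equality and let $\xi_i$ be the only feature of $X_i$. Let $i,j,k$ be distinct and put $c_l:=\E(\xi_i\xi_j\xi_k\xi_l)$ for the remaining $l$. Then $\sum_lc_l^2=1$. Both $(\xi_l)_l$ and $(\xi_k\xi_l)_l$ are orthonormal, hence
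\[
\xi_i\xi_j\xi_k=\sum_lc_l\xi_l\qquad\text{and}\qquad\xi_i\xi_j=\sum_lc_l\xi_k\xi_l .
\]
As $\xi_i\xi_j$ never vanishes, $\xi_k^2=1$. Given either value of $\xi_n$, the other features are pairwise independent fair signs. So they take at least $n$ values, and thus exactly $n$. Form a square matrix from the values of $(\xi_1,\ldots,\xi_n)$ with $\xi_n=1$, scaling each row by the square root of its conditional probability. Its columns are orthonormal, hence so are its rows. The unscaled matrix is therefore a Hadamard matrix.
\end{example}

\begin{example}[Golay codes]
A uniformly chosen word of the extended binary Golay code is $7$-independent \cite{MacWSloa1977}. It takes $4096=2(1+23+253+1771)$ values. Thus the largest value of $\Ms_8^2$ for $24$ random vectors which are $7$-independent is $\binom{19}3^{-1}=1/969$. In the same way the dual of the Golay code of length $23$ is extremal for $m=7$.
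\end{example}

\begin{example}[Forced dependence of higher order]
The ring in \cite[Example 9.8]{Boet2020} is built from five parity relations of order $4$, where neighbors share one variable. Its full dependence structure also contains nodes of higher order. By Theorem \ref{thm:labels} further circuits are present in every model with these five circuits in which two neighboring labels add up to more than $1$.

The effect can be much larger. The $n=2^s-1$ non-trivial parities of $s$ coins have all labels equal to $1$, and their circuits of size $3$ form a Steiner triple system. This triple system alone is a linear structure with $\Delta=(n-1)/2$. If no further circuits are allowed, its strength therefore drops to order $1/n$.
\end{example}

\begin{example}[The role of the codegree]\label{ex:tripartite}
Let $\Hs$ consist of all triples with one element in each of three groups of size $s$, so that $\Delta=s^2$ and $\Delta_2=s$. Take any realization by Bernoulli variables, and let $S_1,S_2,S_3$ be the sums of the standardized variables of the groups. The union of any two groups is independent. Hence $\E(S_1S_2S_3)\leq\|S_1S_2\|_2\|S_3\|_2=s^{3/2}$. If the $s^3$ mixed moments are all positive, as in Theorem \ref{thm:local}, some label is at most $s^{-3}=1/(\Delta_2\Delta)$. So the factor $\Delta_2$ in Proposition \ref{prop:uniform} cannot be removed by realizations with positive mixed moments.
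\end{example}

\section{Further results and proofs}\label{sec:proofs}

\subsection{Proof of the local lemma (Theorem \ref{thm:local})}\label{sec:proof-local}

\paragraph{Step 1: Marks and free circuits.}
Let $U$ be a random subset of $[n]$ which contains each $i$ independently with probability $p_i$. For $B\subset C\in\Hs$ put
\[
\pi_C(B):=\Prob(U\cap C=B)\geq2^{-m}p_B .
\]
Independently of $U$ and of each other, the circuits get \textbf{marks} $Y_C$. A mark is a proper subset of $C$, possibly empty, or a blank symbol $*$. Its law is given by
\begin{equation}\label{eq:marks}
\Prob(Y_C=B):=\frac{2q_C}{\pi_C(B)}\leq\frac{2^{m+1}q_C}{p_B}\quad\text{ for }B\subsetneq C,
\end{equation}
with the remaining mass on $*$. Condition \eqref{eq:local} implies $q_C\leq\varepsilon p_B$ for all $B\subsetneq C$, including $B=\emptyset$. So the probabilities \eqref{eq:marks} add up to at most $2^{2m+1}\varepsilon<1$. By convention $*$ is not a subset of any set. An \textbf{outcome} is a value of $(U,(Y_C)_{C\in\Hs})$. We define:
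\begin{itemize}
\item $C$ is \textbf{matched} if $Y_C=U\cap C$.
\item $C$ is \textbf{solitary} if it is matched and intersects no other matched circuit.
\item $U^+$ is the union of $U$ and all solitary circuits.
\item $C$ is \textbf{free} if it is matched and no circuit $C'\neq C$ which intersects $C$ satisfies $Y_{C'}\subset U^+\cup C$.
\end{itemize}
The mark of a matched circuit is a subset of $U$. Hence free circuits are solitary. In particular they are pairwise disjoint and contained in $U^+$. By \eqref{eq:marks}
\begin{equation}\label{eq:flat}
\Prob(U\cap C=Y_C=B)=2q_C\ \text{ for all }B\subsetneq C,\qquad\Prob(C\text{ is matched})=2(2^{|C|}-1)q_C .
\end{equation}

\paragraph{Step 2: Switching.}
Let $C$ be free in some outcome and let $B\subsetneq C$. To \textbf{switch} $C$ to $B$ means to replace both $U\cap C$ and $Y_C$ by $B$ and to leave everything else unchanged.

\begin{lemma}\label{lem:switch}
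A switch changes neither the probability of the outcome nor the family of free circuits.
\end{lemma}
\begin{proof}
The probability is unchanged by \eqref{eq:flat}. The circuit $C$ stays matched. A circuit disjoint from $C$ is matched after the switch if and only if it was matched before. Now let $C'\neq C$ intersect $C$. Its mark is not contained in the old set $U^+$, which contains both the old and the new set $U$. So $C'$ is matched neither before nor after the switch.

Thus the matched circuits are unchanged, and so are the solitary ones. Since $U$ is altered only inside the solitary circuit $C$, also $U^+$ is unchanged. Whether a matched circuit is free depends only on $U^+$ and on the marks of the other circuits which intersect it. Only the mark of $C$ has changed, and $C$ intersects no other matched circuit.
\end{proof}

Switches are therefore reversible. Call two outcomes equivalent if they are connected by switches, and let $\mathcal G$ be the $\sigma$-algebra generated by the equivalence classes. By Lemma \ref{lem:switch} the family $\mathcal F$ of free circuits and the set $U\setminus\bigcup\mathcal F$ are $\mathcal G$-measurable. The outcomes in one class are equally likely, and they correspond bijectively to the choices of one proper subset of each free circuit. Consequently:
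\begin{equation}\label{eq:uniform}
\text{given $\mathcal G$, the sets $U\cap C$, $C\in\mathcal F$, are independent with laws $\nu_C$,}
\end{equation}
where $\nu_C$ is the uniform distribution on the $2^{|C|}-1$ proper subsets of $C$.

\paragraph{Step 3: Matched circuits are often free.}

\begin{lemma}\label{lem:free}
For every circuit $C$ we have $\Prob(C\text{ is free}\mid C\text{ is matched})\geq\frac12$.
\end{lemma}
\begin{proof}
Fix $C$. Let $T$ be a proper subset of some circuit with $T\cap C=\emptyset$. Let $E_T$ be the following event: there are $k\geq0$ pairwise disjoint matched circuits $C_1,\ldots,C_k$, each disjoint from $C$ and intersecting $T$, such that $T\setminus\bigcup_jC_j\subset U$.

For fixed $C_1,\ldots,C_k$ these requirements concern disjoint parts of $U$ and different marks. By \eqref{eq:flat} they hold with probability at most $p_{T\setminus\bigcup_jC_j}\prod_j2^{m+1}q_{C_j}$. Group the families according to the disjoint non-empty sets $D_j:=C_j\cap T$. Condition \eqref{eq:local} applies to each $D_j$. Hence the families with given $\{D_1,\ldots,D_k\}$ contribute at most $p_T(2^{m+1}\varepsilon)^k$. Since $T$ has at most $2^{m-1}$ subsets,
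\begin{equation}\label{eq:ET}
\Prob(E_T)\leq p_T\,(1+2^{m+1}\varepsilon)^{2^{m-1}}\leq p_T\exp(4^m\varepsilon)\leq2p_T .
\end{equation}

Suppose that $C$ is matched but not free. Then there are a circuit $C'\neq C$ intersecting $C$ and a set $B\subsetneq C'$ with $Y_{C'}=B$ and $B\setminus C\subset U^+$. The solitary circuits other than $C$ are pairwise disjoint, and they are disjoint from the matched circuit $C$. So $E_{B\setminus C}$ occurs. This event depends only on $U\setminus C$ and on the marks of circuits disjoint from $C$. Therefore the three events $\{C\text{ is matched}\}$, $\{Y_{C'}=B\}$ and $E_{B\setminus C}$ are independent. By \eqref{eq:marks}, \eqref{eq:ET} and $p_{B\cap C}\geq p_{C'\cap C}$,
\begin{align*}
\Prob(C\text{ is not free}\mid C\text{ is matched})
&\leq\sum_{\substack{C'\neq C\\ C'\cap C\neq\emptyset}}\ \sum_{B\subsetneq C'}\frac{2^{m+1}q_{C'}}{p_B}\cdot2p_{B\setminus C}
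\ \leq\ 2^{2m+2}\sum_{\substack{C'\neq C\\ C'\cap C\neq\emptyset}}\frac{q_{C'}}{p_{C'\cap C}}\\
&\leq2^{2m+2}\sum_{\emptyset\neq D\subsetneq C}\ \frac1{p_D}\sum_{C'\supset D}q_{C'}\ \leq\ 2^{3m+2}\varepsilon=\frac12 .
\end{align*}
Here $D=C'\cap C$ is a proper subset of $C$ because no circuit contains another.
\end{proof}

\paragraph{Step 4: Construction of the variables.}
Let $\sigma_C$ be the signed measure on the subsets of $C$ with $\sigma_C(B):=(-1)^{|C\setminus B|}$. Identifying sets with their indicator vectors, $\sigma_C=\bigotimes_{i\in C}(\delta_1-\delta_0)$. Thus its marginal on every proper subset of $C$ vanishes, and so does its total mass. By Lemma \ref{lem:free} and \eqref{eq:flat},
\[
\tau_C:=\frac{q_C}{\Prob(C\text{ is free})}\leq\frac1{2^{|C|}-1}.
\]
Hence $\nu_C+\tau_C\sigma_C$ is a probability measure with the same proper marginals as $\nu_C$.

Define a random set $V$ as follows. Given $\mathcal G$, it agrees with $U$ outside $\bigcup\mathcal F$, and the sets $V\cap C$, $C\in\mathcal F$, are independent with laws $\nu_C+\tau_C\sigma_C$. Let $X_i$ be the indicator of $\{i\in V\}$.

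Let $S\subset[n]$ contain no member of $\Hs$. Then $S$ meets each free circuit in a proper subset. By \eqref{eq:uniform} the sets $V\cap S$ and $U\cap S$ have the same conditional law given $\mathcal G$. So the $X_i$, $i\in S$, are independent with $\Prob(X_i=1)=p_i$.

Now let $C\in\Hs$. It meets every other circuit in a proper subset of that circuit. So the conditional laws of $V\cap C$ and $U\cap C$ agree if $C$ is not free, and they differ by $\tau_C\sigma_C$ if it is free. Therefore $V\cap C$ has the law $\pi_C+q_C\sigma_C$, and
\[
\E\prod_{i\in C}(X_i-p_i)=0+q_C\prod_{i\in C}\big((1-p_i)-(0-p_i)\big)=q_C>0 .
\]
In particular $C$ is not independent. Thus $X$ realizes $\Hs$. \qed

\subsection{Proof of the representation (Lemma \ref{lem:features})}\label{sec:proof-features}

By the symmetry of $\rho_i$, the functions $g\in L^2(\rho_i)$ with $g(-t)=\overline{g(t)}$ form a real separable Hilbert space. The function $Z_i(t):=a_i^{-1/2}(\ee^{\ii X_i\cdot t}-f_i(t))$ is a centered random element of this space, and $\E\|Z_i\|^2=1$. Let $\lambda_{ik}$ be the positive eigenvalues of its covariance operator, with orthonormal eigenvectors $e_{ik}$. Put $\xi_{ik}:=\lambda_{ik}^{-1/2}\langle Z_i,e_{ik}\rangle$. Then $\sum_k\lambda_{ik}=1$, the $\xi_{ik}$ are real, centered and orthonormal, and
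\[
Z_i=\sum_k\sqrt{\lambda_{ik}}\,\xi_{ik}\,e_{ik}\quad\text{ almost surely.}
\]

Let $S$ be a union of two independent sets, which we may take to be disjoint. The Cauchy--Schwarz inequality gives $\E\prod_{i\in S}\|Z_i\|\leq1$. So $\bigotimes_{i\in S}Z_i$ is Bochner integrable in $L^2(\bigotimes_{i\in S}\rho_i)$. By \eqref{eq:w} and Fubini's theorem its expectation has squared norm $w(S)$. This expectation lies in the closed span of the orthonormal functions $\bigotimes_{i\in S}e_{ik_i}$, with coefficients $\prod_{i\in S}\sqrt{\lambda_{ik_i}}\cdot\E\prod_{i\in S}\xi_{ik_i}$. Parseval's identity yields \eqref{eq:average}.

If $X_i$ takes two values, its centered functions form a space of dimension one, so there is only one feature. Conversely, suppose that there is only one feature and that $X_i$ is not concentrated on two points. Then there are distinct $x,y,z$ such that $t\mapsto\ee^{\ii x\cdot t}-\ee^{\ii y\cdot t}$ and $t\mapsto\ee^{\ii x\cdot t}-\ee^{\ii z\cdot t}$ are linearly dependent in $L^2(\rho_i)$. By continuity and full support they are linearly dependent as functions. This contradicts the linear independence of characters. \qed

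\subsection{Proof of the superposition lemma (Lemma \ref{lem:super})}\label{sec:proof-super}

A set which contains no member of $\Hs$ is independent for each $X^{(l)}$, hence for $X$. Let $C\in\Hs_l$, and put
\[
b:=s_l/p_l,\qquad R_i:=X_i-bX_i^{(l)},\qquad q:=\E\prod_{i\in C}(X_i^{(l)}-p_l).
\]
The set $C$ contains no member of another part of $\Hs$. So the $R_i$, $i\in C$, are independent of each other and of $X^{(l)}$. Let $g_i$ be their characteristic functions. For a Bernoulli$(p_l)$ variable $Y$ we have $\ee^{\ii bYt}-\E\,\ee^{\ii bYt}=(\ee^{\ii bt}-1)(Y-p_l)$. Formula \eqref{eq:circuit} only requires the independence of the proper subsets of $C$. Applying it to $X$ and to $bX^{(l)}$ gives
\[
\E\prod_{i\in C}\big(\ee^{\ii X_it_i}-f_i(t_i)\big)=q\prod_{i\in C}(\ee^{\ii bt_i}-1)\,g_i(t_i).
\]
Let $W_i$ be the difference of two independent copies of $R_i$. Since $\int(1-\cos xt)\,\rho_i(dt)=|x|$,
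\[
\int|\ee^{\ii bt}-1|^2|g_i(t)|^2\,\rho_i(dt)=\E\int2(1-\cos bt)\cos(W_it)\,\rho_i(dt)=\E\big(|W_i+b|+|W_i-b|-2|W_i|\big).
\]
The last integrand is non-negative, and it equals $2b$ on $\{W_i=0\}$. This event has probability at least $\gamma$. Moreover $a_i=\E|X_i-X_i'|\leq2\sum_ls_l\leq2$. Together with \eqref{eq:bernoulli} we obtain
\[
w(C)\geq q^2(b\gamma)^{|C|}=w_l(C)\,\big(\gamma s_l(1-p_l)\big)^{|C|}\geq w_l(C)\,(\gamma s_l/2)^{|C|}.
\]
In particular $C$ is not independent, so $X$ realizes $\Hs$. \qed

\subsection{Proof of Theorem \ref{thm:mmulti}, parts ii) and iii)}\label{sec:proof-mmulti}

\paragraph{Part ii).}
Let $L^2(X)$ be the space of square integrable functions of $X$. Its dimension is the number of values of $X$. For $D\subset[n]$ with $|D|=e$ put
\[
\mathcal B_D:=\{B\cup E:\ B\subset[n]\setminus D,\ |B|\leq r,\ E\subset D\}.
\]
This family has $K$ members, and the union of any two has at most $m-1$ elements. So for each $\kappa$ the functions $\xi_F^\kappa$, $F\in\mathcal B_D$, are orthonormal. They span a subspace $V_D^\kappa$ of $L^2(X)$ of dimension $K$. This proves the first claim.

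Let $G\subset[n]\setminus D$ with $|G|=r+1$, and let $F\in\mathcal B_D$. The unit vector $\xi_G^\kappa$ is orthogonal to $\xi^\kappa_F$ unless $|G\cup F|\geq m$. The latter means that $F=B\cup D$ with $|B|=r$ and $B\cap G=\emptyset$. Thus the projection of $\xi^\kappa_G$ onto $V_D^\kappa$ has squared norm $\sum_B(\E\,\xi^\kappa_{G\cup D\cup B})^2$. Averaging this with the positive weights $\lambda_\kappa$ gives the sum \eqref{eq:mlocal} for $A=G\cup D$. Hence equality in \eqref{eq:mbound} is equivalent to
\begin{equation}\label{eq:closed}
\xi_G^\kappa\in V_D^\kappa\quad\text{ for all such $D$ and $G$ and all $\kappa$.}
\end{equation}
If $X$ takes exactly $K$ values, then $V_D^\kappa=L^2(X)$ and \eqref{eq:closed} holds.

Conversely assume \eqref{eq:closed}, and suppose that some $X_j$ has at least two features. Equality in \eqref{eq:mlocal} for a set $A\ni j$ provides an $m$-set $S\ni j$ and an index $\kappa'$ with $\E\,\xi_S^{\kappa'}\neq0$. Split $S$ into sets $G,D,B$ of sizes $r+1,e,r$ with $j\in B$. Let $\kappa$ differ from $\kappa'$ exactly in position $j$. For $F\in\mathcal B_D$ the expectation of $\xi^{\kappa'}_{B\cup D}\xi^\kappa_F$ factorizes, and the factor belonging to $j$ is zero. So $\xi^{\kappa'}_{B\cup D}$ is orthogonal to $V_D^\kappa$, which contains $\xi_G^\kappa=\xi_G^{\kappa'}$. This contradicts $\E\,\xi_S^{\kappa'}\neq0$.

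Thus every $X_i$ has a single feature $\xi_i$ and takes two values. In particular $\xi_i^2$ is a linear combination of $1$ and $\xi_i$. Fix $D$. By this relation $V_D$ is closed under multiplication by $\xi_i$ for $i\in D$. For $i\notin D$ and $B\subset[n]\setminus D$ with $|B|\leq r$, the same relation and \eqref{eq:closed} give $\xi_i\xi_B\in V_D$, and hence also $\xi_i\xi_B\xi_D\in V_D$. So $V_D$ contains all polynomials in the $\xi_i$. Therefore $V_D=L^2(X)$, and $X$ takes exactly $K$ values.

\paragraph{Part iii).}
A single parity relation among $m$ of the coins gives $\Ms_m^2=\binom nm^{-1}$. Hence we may assume that $n$ is large in terms of $m$.

First let $m=2r+2$. Choose $s$ with $n\leq2^s<2n$ and distinct $x_1,\ldots,x_n\in\F_{2^s}$. Consider the parity coins of the vectors
\[
v_i:=(1,x_i,x_i^3,\ldots,x_i^{2r-1})\in\F_2\times\F_{2^s}^{\,r}\cong\F_2^{1+rs}.
\]
If $\sum_{i\in S}v_i=0$ with $S\neq\emptyset$, then squaring shows that $\sum_{i\in S}x_i^j=0$ for all $0\leq j\leq2r$. By Vandermonde's determinant $|S|\geq m$. So the coins are $(m-1)$-independent.

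The $L:=\binom n{r+1}$ sets of size $r+1$ have at most $(2n)^r$ different vector sums. By the Cauchy--Schwarz inequality at least $L^2/(2n)^r-L\geq c_mn^{r+2}$ ordered pairs of distinct sets have equal sums. The symmetric difference of such a pair has sum zero. So the two sets are disjoint, and their union is a circuit of size $m$ with label $1$. Each circuit arises at most $2^m$ times. Thus there are at least $c_mn^{r+2}=c_mn^{m-r}$ such circuits, and $\Ms_m^2\geq c_mn^{-r}$.

Now let $m=2r+1$. Use the construction above with $n+1$ vectors. Some index, say $n+1$, lies in at least $c_mn^{r+1}$ circuits of size $2r+2$. Consider $v_1,\ldots,v_n$ modulo $v_{n+1}$. Any $2r$ of these vectors are linearly independent, and they have at least $c_mn^{r+1}=c_mn^{m-r}$ circuits of size $m$. Their parity coins again satisfy $\Ms_m^2\geq c_mn^{-r}$. \qed

\end{document}
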